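# A Squared-Logarithm Condition for Exact Convex Relaxation of AC Optimal Power Flow in Load-Only Meshed Networks With Binding Voltage Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives an a priori condition under which the feasible sub-injection region of a meshed ac network is convex and the semidefinite relaxation of optimal power flow (OPF) is exact, with undervoltage limits allowed to bind. The model is single-phase, with one slack bus, loads only, no shunts, and thermal limits on radial lines only. A meshed part may have any size and topology. If its lines share one X/R ratio, the condition is $D\tan\theta\,(4+\ln\Gamma)^2\le1.8$. Here $D\le1/8$ is close to the permitted voltage drop, and $\Gamma$ is the largest ratio of a self impedance to a transfer impedance. The angle $\theta$ bounds the difference between the line angle and the angles of the supplied loads and lines, and all these angles must span at most 60°. A meshed part that supplies no other part may have a spread $t$ of line angles, provided that $(t+D)(4+\ln\Gamma)^2$ is below an absolute constant, which is not computed. The squared logarithm cannot be improved in either condition, as nonconvex examples show. The result is applied to multi-period planning of electric vehicles.**

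***Index Terms*—AC optimal power flow, convex relaxation, Hardy inequality, meshed distribution network, semidefinite program (SDP), voltage congestion.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal S^+$, $\tilde{\mathcal S}^+$ | Sub-injection regions of the OPF and the SDP |
| $\mathcal D$ | Convex set of permitted loads |
| $s$, $d=-s$ | Injections and loads at non-root buses |
| $V$, $v$, $\delta$ | Complex voltage, its squared magnitude, its angle |
| $W$, $\Lambda$ | Relaxed voltage matrix, complex loss |
| $\underline v$, $D$ | Lower bound on all limits $\underline v_k$, and $(1-\underline v)/(2\underline v)$ |
| $\psi$, $\theta$, $t$ | Line angle, angle mismatch and angle spread of a cell |
| $L$, $Z$, $\Gamma$ | Laplacian of a cell, its grounded inverse, impedance ratio |
| $T$, $S$, $\varepsilon$ | $\ln\Gamma$, $4+\ln\Gamma$, $D\tan\theta$ |

## I. INTRODUCTION

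Congestion management asks which loads a network can carry when its limits are reached. For radial networks without generation, Huang, Wu, Wang and Zhao [1] showed that these loads form a convex set, the sub-injection region. Their monotone sweep turns every relaxed point into an ac solution with the same loads. The relaxation is therefore exact for any cost of the loads and any coupling between periods.

The conic and semidefinite relaxations of OPF go back to [2], [3]. Other exactness conditions for radial networks are given in [4]–[6]. Whether meshed networks admit an a priori guarantee was asked in [7]. The available results treat resistive networks [8], networks with phase shifters and load over-satisfaction [9], or special cycle structures [10]. A survey is given in [11], and the phase-shifter approach is re-examined in [12]. With operating limits, meshed injection regions can be nonconvex [13].

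The closest geometric results concern solvability without operating limits. That set is convex for trees with one X/R ratio [14], [15], and its active-power projection is convex for resistive meshes [15]. The author is not aware of a published condition that gives convexity for ac meshes of arbitrary topology with binding voltage limits. Such limits are the main difficulty, because the nodal prices they create vary over orders of magnitude.

For the load-only model of Section II, the contributions are as follows. (a) Convexity and exactness are proved for meshed parts with one X/R ratio, under an explicit condition. Radial lines may have arbitrary resistances, reactances and thermal limits, so the load-only theorem of [1] is a special case. (b) The same is proved for terminal meshed parts with a small spread of X/R ratios. (c) Both conditions have the best possible order in $\Gamma$. In particular, no voltage band, however narrow, guarantees convexity for all meshes. (d) Exactness carries over to multi-period planning of electric vehicles (EVs).

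The sweep is adapted from [1], and the dual certificate is that of [8]. The new step is to prove the certificate positive. This uses classical tools: the ground-state substitution, the diamagnetic and Caccioppoli inequalities, and Hardy inequalities built from superharmonic functions (see [16]).

Section II states the condition and reduces the problem to one meshed part. Section III analyzes that part and proves sharpness. Section IV treats EV planning, and Section V evaluates the condition on examples.

## II. CONVEXITY AND CONVEX RELAXATION IN MESHED NETWORKS

### A. Convex Relaxation

The network is connected and has no shunts or parallel lines. Bus 0 is the root. Each impedance $z_e\ne0$ lies in the closed first quadrant. As in condition A1 of [1], so does every entry of every load vector in the convex set $\mathcal D$. Assume $\bar v_k\ge1$ and $\underline v_k\ge\underline v\ge0.8$ with $\underline v<1$, so that $D\le1/8$.

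**OPF:** minimize $f_0(\mathrm{Re}\,s_0)+f_1(s)$ subject to $W=VV^*$ and

$$s_k=\sum_{i\sim k}\frac{W_{kk}-W_{ki}}{\bar z_{ki}}\quad(k\ge0),\qquad W_{00}=1,\tag{1}$$

$$-s\in\mathcal D,\qquad \underline v_k\le W_{kk}\le\bar v_k\quad(k\ge1).\tag{2}$$

A radial line, meaning a line on no cycle, may also carry limits on its current and on the apparent power at its downstream end.

**SDP:** the same problem with $W=VV^*$ replaced by $W\succeq0$.

The sets of feasible $s$ are $\mathcal S^+$ and $\tilde{\mathcal S}^+$. The squared current of a line is $i_e=(W_{kk}+W_{ii}-2\mathrm{Re}\,W_{ki})/|z_e|^2$, and the loss of a set of lines is $\Lambda=\sum z_ei_e$.

### B. The Proposed Sufficient Condition

A *block* is a radial line or a maximal 2-connected subnetwork. A *cell* is a connected union of blocks that stays connected when its *head*, the bus nearest the root, is deleted. Partition the lines into cells, for example into the blocks, with each thermally limited line forming its own cell. The cells form a tree. A cell *supplies* its non-head buses and everything that they separate from the root.

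For a cell with several lines, choose an angle $\psi$ and write

$$z_e=\frac{e^{j\psi}\ell_e}{1+jt_e},\qquad \ell_e>0,\qquad t=\max_e|t_e|.$$

Let $L$ be the Laplacian with weights $1/\ell_e$. Let $Z$ be its inverse after the head's row and column are deleted. All entries of $Z$ are positive. Define

$$\Gamma=\max_{m,k}Z_{mm}/Z_{mk}.$$

Such a cell is required to satisfy one of two conditions.

**M1:** $t=0$ and $D\tan\theta\,(4+\ln\Gamma)^2\le1.8$.

**M2:** The cell supplies no other cell, $10^\circ\le\psi\le80^\circ$, and $(t+D)(4+\ln\Gamma)^2\le c_*$. Here $c_*>0$ is a sufficiently small absolute constant.

The angle $\theta$ is defined as follows. The *loss cone* of a single line or an M1 cell is the ray through its impedances. That of an M2 cell is the sector within $10^\circ$ of $e^{j\psi}$. Every cell with several lines must also satisfy:

**M0:** One sector of opening at most $60^\circ$ contains $e^{j\psi}$, all permitted loads at the supplied buses, and the loss cones of the supplied cells. The largest angle between this sector and $e^{j\psi}$ is $\theta$.

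**Condition M** holds if every cell is a single line, or satisfies M0 and one of M1 and M2. It involves neither the cost nor the size of the loads.

### C. Convexity of the Sub-Injection Region

*Proposition 1:* Suppose that condition M holds. For every feasible point of the SDP there is a feasible point of the OPF with the same $s$, no lower voltages, and no larger active or reactive injection at the root. Hence $\mathcal S^+=\tilde{\mathcal S}^+$, and this set is convex. For any $f_1$ and any non-decreasing $f_0$, the two problems have the same optimal value, and an optimal $s$ of the SDP is optimal for the OPF.

The proof rests on a comparison inside one cell. The *cell load* at a non-head bus is its own load plus the loads and losses of the cells supplied through it. Below, each such loss may be any element of the corresponding loss cone.

*Lemma 1:* Suppose that condition M holds. Let $W\succeq0$ satisfy the power balance of one cell with cell loads $d'$. Let its diagonal be at least $\underline v$ and its head entry at most $v_h\le1$. Let $d$ be cell loads obtained from $d'$ by reducing the supplied losses by elements of their cones. Then the cell has an ac solution $V$ with loads $d$ and squared head voltage $v_h$ such that

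$$W_{kk}\le v_k\le v_h,\qquad \Lambda(W)-\Lambda(VV^*)\ \text{lies in the loss cone.}$$

For a single line, $W\succeq0$ gives $i\ge|d'|^2/W_{11}$. Moreover $W_{00}=W_{11}+2\mathrm{Re}(\bar zd')+|z|^2i$. Both $d$ and $d'-d$ lie in the first quadrant. The function

$$v\mapsto v+2\mathrm{Re}(\bar zd)+|z|^2|d|^2/v$$

is therefore at most $v_h$ at $W_{11}$ and at least $v_h$ at $v_h$. It equals $v_h$ at some $v_1\in[W_{11},v_h]$, and $|d|^2/v_1\le i$. This proves the lemma for single lines. The other cells are treated in Section III.

*Proof of Proposition 1:* Restrict the SDP point to each cell and repeat the following sweep. Compute all cell loads from the present losses. Give each cell the present voltage that its parent assigns to its head, or 1 at the root. Then replace the matrix of every cell by the ac solution of Lemma 1.

In the first sweep the cell loads and head voltages are unchanged. By induction, the voltages increase and the losses decrease within their cones, so Lemma 1 applies in every sweep. The voltages are at most 1 and the losses lie in the first quadrant. Both therefore converge.

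Along a subsequence the complex voltages of all cells converge as well. The limits agree in magnitude and power balance at the heads. Rotating their phases along the tree of cells gives an ac solution of the whole network. It satisfies (2). The currents and downstream apparent powers of single-line cells have not increased, and neither has $s_0=\sum d_k+\sum\Lambda$.

Finally, $\tilde{\mathcal S}^+$ is a projection of a convex set, and the ac point costs no more than the relaxed one. ∎

## III. EXACTNESS ANALYSIS

### A. Prices and the Dual Certificate

Fix a cell with several lines and label its head 0. Adding $(v_h-W_{00})\mathbf 1\mathbf 1^T$ to $W$ changes no load or loss. After this, divide $W$ and the loads by $v_h$. We may thus assume $W_{00}=v_h=1$ and $W_{kk}\ge\underline v$.

Let $Y$ be the Laplacian with weights $\lambda_e/\ell_e$, where $\lambda_e=1+jt_e$. Put $g=e^{j\psi}\bar d$ and $g'=e^{j\psi}\overline{d'}$. By M0, the entries of $g$, $g'$ and $g'-g$ lie in a sector $\mathcal K$ of opening at most $60^\circ$. This sector contains the positive axis and lies within $\theta$ of it. The power balance reads

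$$(YW)_{kk}=-g'_k,\qquad \mathrm{tr}(YW)=e^{j\psi}\overline{\Lambda(W)}.$$

From now on, vector equations hold at the non-head buses, and inverses are taken on these buses. Products, absolute values and inequalities are entrywise where appropriate.

If $|Y^{-1}||g|<3/16$, the map $V\mapsto\mathbf 1-Y^{-1}(g/\bar V)$ is a contraction of the ball $\|V-\mathbf 1\|_\infty\le1/4$, as in [17]. Its fixed point $V(g)$ is smooth in $g$. The same Lipschitz estimate shows that it is the only solution with $|V|\ge1/2$. It satisfies

$$YV=-\sigma V,\qquad \sigma=g/v.$$

Two kinds of *price* are used. The voltage price of bus $m$ has $c_0=0$ and $\mu$ equal to the $m$th unit vector. A loss price has $|c_0|=1$ and $\mu=0$. In both cases $c=\bar w/\bar V$, where $w$ is the unique solution of

$$\bar Yw=\kappa\bar w+2\mu V,\qquad w_0=\bar c_0,\qquad \kappa=\sigma V/\bar V.\tag{3}$$

Let $H$ be the Hermitian matrix of the form

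$$Q(u)=\mathrm{Re}\sum_{k\ge0}c_k\bar u_k(Yu)_k-\sum_{k\ge1}\mu_k|u_k|^2+\nu|u_0|^2 .$$

Equation (3) says that $HV$ vanishes off the head. Choose the real number $\nu$ so that $Q(V)=0$. Then $HV=0$, and

$$\mathrm{tr}(HW)=\mathrm{Re}\big[c_0\,\mathrm{tr}\,Y(W-VV^*)\big]+\sum_k\mu_k(v_k-W_{kk})-\mathrm{Re}\sum_{k\ge1}(c_k-c_0)(g'_k-g_k).\tag{4}$$

Call a price *definite* if $Q(u)>0$ for all $u\ne0$ with $u_0=0$. In that case $H\succeq0$, so (4) is nonnegative.

To study definiteness, regard each line as an interval of length $\ell_e$. Extend $V$, $w$ and $u$ linearly along it, and keep $c=\bar w/\bar V$. Except on $d$ and $g$, a prime now denotes differentiation along a line. Integrals run over all lines, and $\sum_{\rm out}$ is the sum of outgoing values at a bus. Put

$$\varphi=u/V,\qquad h=\mathrm{Re}(\lambda\bar wV),\qquad J=\lambda\bar w'V+\bar\lambda w\bar V',\qquad K=\mathrm{Im}\,J.$$

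On each line $J'=2\mathrm{Re}(\lambda\bar w'V')$. By (3), $\sum_{\rm out}J=-2\mu_kv_k$ at each non-head bus. Thus $K$ is constant on each line and conserved at these buses. Expansion gives

$$\mathrm{Re}\big[\lambda(c\bar u)'u'\big]=\tfrac12\big(|\varphi|^2\,\mathrm{Re}J\big)'+h|\varphi'|^2-K\,\mathrm{Im}(\bar\varphi\varphi').\tag{5}$$

For $u_0=0$, the left side integrates to the first sum in $Q$, and the first term on the right integrates to $\sum\mu_k|u_k|^2$. Hence

$$Q(u)=\int h|\varphi'|^2-K\,\mathrm{Im}(\bar\varphi\varphi').\tag{6}$$

The circulating flow $K$ is what distinguishes a mesh from a tree. One more estimate is needed, a form of Doob's maximal inequality.

*Lemma 2:* Let $0\le x\le M$, with $x>0$ and $Lx\ge0$ off the head. Let $q\ge0$ and $Zq\le\eta$. Then $Z(qx)\le\eta x\,(1+\ln(M/x))$.

*Proof:* For $\tau>0$, the vector $Z(q\mathbf 1_{x>\tau})$ is at most $\eta$. It is at most $\eta x/\tau$ on $\{x>\tau\}$ and at the head, and it is harmonic elsewhere. By the maximum principle it is at most $\eta\min(1,x/\tau)$ everywhere. Integrate over $0<\tau<M$. ∎

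### B. Proof of Lemma 1 Under M1

Here $Y=L$ and $\varepsilon\le1.8/(T+4)^2\le0.1125$. The only loss price needed is $c_0=1$. We use $0\le(L+\mathrm{diag}\,q)^{-1}\le Z$ for $q\ge0$.

*Step 1: Voltages.* Since $W_{kk}+W_{ii}\ge2\mathrm{Re}\,W_{ki}$, we have $L\,\mathrm{diag}W\le-2\mathrm{Re}\,g'$. Hence

$$\mathrm{diag}W\le\mathbf 1-2Z\,\mathrm{Re}\,g',\qquad Z\,\mathrm{Re}\,g\le D\underline v .$$

As $\sqrt{D^2+\varepsilon^2}<0.17$, the solution $V=V(g)$ exists. The first inequality, applied to $VV^*$, gives $v\le1$.

Assume until Step 4 that $v\ge\underline v$. Then

$$Z\,\mathrm{Re}\,\sigma\le D,\qquad Z|\mathrm{Im}\,\sigma|\le\varepsilon,\qquad Z|\sigma|\le0.17 .$$

The equation $(L+\mathrm{Re}\,\sigma)\mathrm{Im}V=-\mathrm{Im}\,\sigma\,\mathrm{Re}V$ gives $|\mathrm{Im}V|\le Z|\mathrm{Im}\,g|/\sqrt{\underline v}\le\varepsilon\sqrt{\underline v}$. Therefore

$$|\sin\delta|\le\varepsilon,\qquad |\delta|\le6.46^\circ,\qquad Z|\mathrm{Im}\,\kappa|\le\varepsilon(1+2D)\le1.25\varepsilon .$$

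*Step 2: Prices.* Widen $\mathcal K$ by $13^\circ$ on each side to a sector $\mathcal K^+$, of opening below $90^\circ$. It contains the entries of $V$, $\sigma V$ and $\kappa$. The vector $p=w-c_0V$ vanishes at the head and solves

$$(L+|\kappa|)p=|\kappa|p+\kappa\bar p+2\mu V+2c_0\sigma V .$$

With $\zeta=e^{j\arg(\kappa)/2}\in\mathcal K^+$, we have $|\kappa|p+\kappa\bar p=2|\kappa|\zeta\,\mathrm{Re}(\bar\zeta p)$. The associated iteration thus preserves $\mathcal K^+$, and it contracts with factor $0.34$. So $p$ and $w$ have entries in $\mathcal K^+$. Since $c-c_0=\bar p/\bar V$,

$$\big|\arg\big((c_k-c_0)\xi\big)\big|\le80^\circ\qquad\text{for }\xi\in\mathcal K,\tag{7}$$

whenever the product is nonzero.

Write $w=x+jy$ and $M=\max|w|$. Because $\mathrm{Re}(\kappa\bar w)\ge0$, we have $Lx\ge0$. For a voltage price,

$$x_k\ge2Z_{km}\mathrm{Re}V_m,\qquad M\le2Z_{mm}|V_m|/0.83 .$$

For the loss price, $x\ge1$ and $M\le1/0.83$. In both cases $\ln(M/x_k)\le T+0.2$ off the head. Next,

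$$(L+\mathrm{Re}\,\kappa)y=x\,\mathrm{Im}\,\kappa+2\mu\,\mathrm{Im}V .$$

Lemma 2 and $|\tan\delta|\le1.01\varepsilon$ give

$$|y|\le\beta x,\qquad \beta=\varepsilon(1.25T+2.51)\le0.29 .$$

The bounds on $|y|/x$ and $\delta$ persist along the lines.

Write $c=a+jb$ and $\chi=b/a-2\delta$. Since $\arg c=\delta-\arg w$, both $|b/a|$ and $|\chi|$ are at most $\tan(|\delta|+|\arg w|)$. The addition formula bounds this by

$$\alpha=\varepsilon(1.3T+3.7)\le0.42 .$$

For a voltage price, call the lines at the head *outer* and the others *inner*. For the loss price, call all lines inner. On inner lines $a=|w|\cos(\arg c)/|V|$, with $0.8887\le|V|\le1$ and $\cos(\arg c)\ge0.9219$. Hence

$$\ln(a_{\max}/a)\le T+0.4,\tag{8}$$

where $a_{\max}$ is the maximum over the inner lines.

*Step 3: Definiteness.* Substituting $\bar w=c\bar V$ gives

$$h=av,\qquad \mathrm{Re}J=h',\qquad K=v(b'-2a\delta').$$

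Consider an outer line, directed from the head to bus $k$. There $K=-y_k/\ell_e$, and $\mathrm{Re}J=(2h_k-x_k)/\ell_e$ at $k$. By (5), its contribution to (6) is $x_k|\varphi_k|^2/(2\ell_e)$. Let $B$ be the sum of these contributions.

Put $\rho=|\varphi|$ and define, with integrals over inner lines,

$$E=\int h\rho'^2,\qquad N=\int\frac{K^2\rho^2}{h},\qquad A=\int h\Big(\frac{a'}a\Big)^2\rho^2 .$$

Minimizing (6) pointwise over the derivative of $\arg\varphi$ gives

$$Q(u)\ge E+B-N/4.\tag{9}$$

To bound $N$, use $K/h=\chi'+(b/a)(a'/a)$. Multiply by $K\rho^2$ and integrate the first term by parts. Since $K$ is conserved, the only bus terms come from outer lines, and they total at most $2\alpha\beta B$. Therefore

$$N\le2\alpha\beta B+\alpha\sqrt N\,\big(2\sqrt E+\sqrt A\big).\tag{10}$$

To bound $A$, let $P=va'=h'-av'$. Using $h''=2\mathrm{Re}(\bar w'V')$ and $v''=2|V'|^2$,

$$P'=-2vb'\delta'=-2K\delta'-4h\delta'^2\le K^2/(4h).$$

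At a non-head bus, $\sum_{\rm out}P=-2\mu_kv_k-2a_k\mathrm{Re}\,g_k\le0$. At the end $k$ of an outer line, $c'=\bar w_k/(\ell_e\bar V_k^2)$, so $P\le|w_k|/\ell_e$. Set

$$\gamma=\frac{\pi}{2(T+2.4)},\qquad f=\gamma\tan\big(\gamma\ln(a_{\max}/a)\big).$$

By (8), $0\le f\le\gamma\cot2\gamma\le1/2$. Also $f'=-(\gamma^2+f^2)a'/a$. Expand $\int h(\rho'-f\rho a'/a)^2\ge0$ over the inner lines, and integrate the cross term $-\int fP(\rho^2)'$ by parts. The result is the Hardy inequality

$$\gamma^2A\le E+\sqrt{1+\beta^2}\,B+N/8.\tag{11}$$

Suppose that $Q(u)\le0$ for some $u\ne0$ with $u_0=0$. Then $0<E+B\le N/4$ by (9). So (11) gives $\sqrt A\le0.4(T+2.4)\sqrt N$. Dividing (10) by $N$,

$$1\le\alpha\big(\beta/2+1+0.4(T+2.4)\big)\le\varepsilon(1.3T+3.7)(0.4T+2.11)\le0.53\,\varepsilon(T+4)^2<1 .$$

This contradiction shows that all the prices are definite. By (4) and (7), $v\ge\mathrm{diag}W$ and $\mathrm{tr}(LVV^*)\le\mathrm{tr}(LW)$, which are the claims of Lemma 1.

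*Step 4: Removal of the assumption.* Consider the set of $\tau\in[0,1]$ for which $V(\tau g)$ has $v\ge\underline v$. It is closed and contains 0. At each of its points, the voltage prices are definite, have nonzero entries and satisfy (7). For nearby $\tau$ they remain definite, with $\mathrm{Re}(c_k\xi)\ge0$ on $\mathcal K$. Since $g'-\tau g$ has entries in $\mathcal K$, (4) gives $v\ge\mathrm{diag}W\ge\underline v$ there too. The set is therefore open, and it contains $\tau=1$. ∎

### C. Proof of Lemma 1 Under M2

Here $d=d'$. Put $\eta=t+6D$, so that $\eta S^2\le6c_*$. The symbol $\lesssim$ hides absolute constants, and $c_*$ is taken small compared with all of them.

Let $G$ be either a column $G_m=Z_{\cdot m}$, extended linearly with $G_m(0)=0$, or the constant 1. Put $R=S$ in the first case and $R=1$ in the second. Test functions $u$ vanish at the head. They are linear on each line in the first case and Lipschitz in the second. Let $\mathcal E_G(u)=\int G|u'|^2$.

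Suppose that $Z|\sigma|\le\eta$. Then

$$\int\frac{G'^2|u|^2}{G}+\int|(\sqrt G\,u)'|^2\lesssim R^2\mathcal E_G(u),\qquad \sum_k|\sigma_k|G(k)|u_k|^2\lesssim\eta R^2\mathcal E_G(u).\tag{12}$$

The first bound is trivial for $G=1$. For $G=G_m$, it follows from (11) applied to $L$ with $V=\mathbf 1$, $w=G$ and $N=\beta=0$. Each outer line adds equal amounts to $\int G'^2|u|^2/G$ and to $\mathcal E_G(u)$. The second bound follows from the first, because $Z|\sigma|\le\eta$ implies $\mathrm{diag}|\sigma|\preceq\eta L$ off the head.

Let $u^k$ be the linear interpolant of the bus values of $\sqrt{G_k}$. We also need

$$\mathcal E_G(u^k)\le4S\,G(k),\qquad \int|G'||G_k'|\le16S\,G(k).\tag{13}$$

These are in the spirit of the localization of electrical flows [18]. For almost every $\tau\in(0,Z_{kk})$, integration by parts gives

$$\sum_{G_k=\tau}G\,|G_k'|=G(0)+\sum_{i\ge1}(LG)_i\min(G_k(i),\tau)\le G(k).$$

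By the coarea formula, the integral of $GG_k'^2/G_k$ over $\{G_k\ge Z_{kk}/(2\Gamma)\}$ is at most $G(k)\ln(2\Gamma)$. This set contains, on every line, the half where $G_k$ is larger. That half carries at least a quarter of the line's $\int G$, and on it $G_k'^2/G_k\ge((u^k)')^2$. This proves the first bound in (13).

The second bound is trivial for $G=1$. For $G=G_m$, factor the differences of squares on each line. Cauchy–Schwarz then bounds the integral by $4\big(\mathcal E_{G_m}(u^k)\,\mathcal E_{G_k}(u^m)\big)^{1/2}\le16SZ_{mk}$.

*Lemma 3:* Suppose that $Z|\sigma|\le\eta$. Let $U$ satisfy $U_0=G(0)$ and $YU=LG+F$, where $|F|\le|\sigma||U|$. Then $e=U-G$ satisfies

$$|e|\lesssim\eta S\,G,\qquad \int\frac{|e'|^2|u|^2}{G}\lesssim(\eta SR)^2\,\mathcal E_G(u).$$

The same holds with $\bar Y$ in place of $Y$.

*Proof:* Let $\beta=\sup|e|/G$. Let $X^2$ be the supremum of the displayed integral over $\mathcal E_G(u)=1$. Both are finite. For every Lipschitz $\zeta$ vanishing at the head,

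$$\int\lambda e'\zeta'=\sum_kF_k\zeta_k-\int(\lambda-1)G'\zeta' .\tag{14}$$

First take $\zeta=\bar e|u|^2/G$. Its derivative differs from $\bar e'|u|^2/G$ by at most $\beta|u|\,(2|u'|+|u||G'|/G)$. Taking real parts and using (12),

$$X^2\lesssim X\beta R+\eta R(X+\beta R)+\beta(1+\beta)\eta R^2 .$$

Hence $X\lesssim(\beta+\eta)R$.

Next take $\zeta=G_k$. Since $\int e'G_k'=e(k)$, (14) becomes

$$e(k)=\sum_iF_iZ_{ik}-\int(\lambda-1)(G'+e')G_k' .$$

The sum is at most $(1+\beta)\eta S\,G(k)$ by Lemma 2. As $e'$ is constant on each line,

$$\int|e'||G_k'|=2\int|e'|\,u^k\,|(u^k)'|\le2X\,\mathcal E_G(u^k).$$

With (13), this gives $\beta\lesssim\eta S\,\big(1+\beta+(\beta+\eta)S\big)$. Since $\eta S^2$ is small, $\beta\lesssim\eta S$, and the bound on $X$ follows. ∎

The matrix $Y$ is invertible off the head, because its real part is positive definite there. Taking $F=0$ in Lemma 3 shows that $Y^{-1}=Z\,(1+O(\eta S))$ entrywise.

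Now let $V$ be a solution with $Z|\sigma|\le\eta$. Consider a voltage price with $G=G_m$, or a loss price with $|\arg c_0|\le80^\circ$ and $G=1$. Lemma 3 applies to $U=w/(2V_m)$ or $U=w/\bar c_0$, respectively. It also applies to $V$ with the constant weight and the test function $\sqrt G\,u$. Together with (12), this gives

$$|V-1|\lesssim\eta S,\qquad \int G|V'|^2|u|^2\lesssim\eta^2S^4\,\mathcal E_G(u).$$

Consequently $h\gtrsim G$, and $\int G|\varphi'|^2$ is comparable to $\mathcal E_G(u)$. Moreover, with $e=U-G$,

$$|K|\lesssim|e'|+\eta S|G'|+G|V'| .$$

So $\int K^2|u|^2/G\lesssim\eta^2S^4\mathcal E_G(u)$. By Cauchy–Schwarz, the second term of (6) is $O(\eta S^2)\,\mathcal E_G(u)$. All these prices are therefore definite.

Apply this first at zero load, where $V=\mathbf 1$ and $c=2Y^{-1}\mu$. Since $|\arg g'_k|\le60^\circ$, (4) gives

$$W_{mm}\le1-2\mathrm{Re}(Y^{-1}g')_m\le1-\tfrac23(Z|g'|)_m .$$

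Thus $Z|g'|\le3D$. It follows that $V=V(g')$ exists, has $Z|\sigma|\le6D\le\eta$, and has $v\le1$.

Apply (4) again at this $V$, with $g=g'$. The voltage prices give $v\ge\mathrm{diag}W$. The loss prices put $\mathrm{tr}\,Y(W-VV^*)$ within $10^\circ$ of the positive axis. This completes the proof of Lemma 1. ∎

### D. Sharpness of Conditions M1 and M2

*Proposition 2:* In each case below there is a 2-connected network satisfying M0, with voltage limits $\underline v_k\ge\underline v$ and no thermal limits, whose region $\mathcal S^+$ is not convex.

(a) For each $\theta\in(0,60^\circ]$ and all sufficiently small $D$: a network with $t=0$ and $D\tan\theta\,(4+\ln\Gamma)^2\le625$.

(b) For each $D$ and all sufficiently small $t>0$: a network with $\psi=45^\circ$ and $t\,(4+\ln\Gamma)^2\le625$.

*Proof:* Let $\eta=\varepsilon$ in (a) and $\eta=t$ in (b), and put $n=\lceil11/\sqrt\eta\rceil$. Join buses $1,\dots,n$ in a path and join each of them to the root, with all $\ell_e=1$. The eigenvalues of $L$ off the head lie in $[1,5]$. Take the voltage price of bus 1 and put $\omega=\arg w_n$. We first arrange that

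$$|\sin\omega|\ge n\eta/11.\tag{15}$$

In (a), take $\psi=\theta$ and $\sigma=(D/2)(1+j\tan\theta)$ at every bus. Then $V=1/(1+\sigma)$ is constant, and $v>\underline v$. Put $w=e^{j(\theta/2+\delta)}\hat w$. Equation (3) splits into one system with matrix $L-|\sigma|$ for $\mathrm{Re}\,\hat w$ and one with matrix $L+|\sigma|$ for $\mathrm{Im}\,\hat w$. The corner entries of the inverses of these tridiagonal matrices are the reciprocals of their determinants. Hence

$$\omega=\delta+\frac\theta2-\arctan\Big(q\tan\frac\theta2\Big),\qquad q=\frac{\det(L-|\sigma|)}{\det(L+|\sigma|)} .$$

As $D\to0$, we have $n|\sigma|\to0$, $q\to1$ and $1-q\ge(2/5-o(1))\,n|\sigma|$. Also $\delta=O(\varepsilon)$. So $\omega\to0$ and $\omega\ge(1/10-o(1))\,n\varepsilon$, which gives (15).

In (b), take zero load, with $t_e=t$ on the path and $t_e=0$ on the other lines. Then

$$\bar w_n=2\prod_i\big((1+jt)^{-1}+\xi_i\big)^{-1},$$

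where the $\xi_i\in(0,4)$ are the $n-1$ nonzero eigenvalues of the path Laplacian. So $\omega\to0$ and $|\omega|\ge(1/5-o(1))\,nt$, and (15) holds again.

Parametrize the line from the root to bus $n$ by $r\in[0,1]$. On it, $h\le r|w_n|$ and $K=-|w_n|\sin\omega$. Put $\tau=\ln r$ and $T_1=70/(n\eta)$. Define

$$\varphi=\sin(\pi\tau/T_1)\,e^{-j\tau\sin(\omega)/2}\qquad(-T_1\le\tau\le0),$$

with $\varphi=0$ elsewhere. By (15), the integral in (6) is at most

$$|w_n|\,\frac{T_1}{2}\Big(\frac{\pi^2}{T_1^2}-\frac{\sin^2\omega}{4}\Big)<0 .$$

Insert unloaded buses finely in $e^{-T_1}\le r<1$, starting at $r=e^{-T_1}$. This changes neither $V$ nor $w$. By (5), the interpolant $u$ of $V\varphi$ has $Q(u)<0$ when the subdivision is fine enough. It also has $u_0=u_1=0$.

Perturb the loads slightly to a point $g$ interior to the sector of M0 at every bus. By continuity, still $Q(u)<0$ and $v>\underline v$. Let $\dot g$ be the derivative of the loads when $V$ moves in direction $u$. The derivative of $v_1$ in this direction is zero, so (4) gives

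$$v_1(g\pm\tau\dot g)=v_1(g)-\tau^2Q(u)+O(\tau^3)>v_1(g)$$

for small $\tau>0$. Let $\mathcal D$ be a small box of loads around this point, and set $\underline v_1$ just above $v_1(g)$. The two outer points are feasible. Their midpoint is not, because $V(g)$ is the only solution with $|V|\ge1/2$.

It remains to bound $\Gamma$. Every bus is within length 1 of the root, so $Z_{mm}\le1$. Before subdivision, $L_{kk}\le3$ gives $Z_{mk}\ge3^{-n}$. Subdivision lowers this bound by at most the factor $e^{-2T_1}$. Thus

$$4+\ln\Gamma\le4+n\ln3+140/(n\eta)\le25/\sqrt\eta$$

for small $\eta$. ∎

For a fixed angle mismatch, the largest value of $\ln\Gamma$ that guarantees convexity on all homogeneous meshes therefore has exact order $D^{-1/2}$ as $D\to0$. Only the constant is left open.

## IV. MULTI-PERIOD EV ENERGY PLANNING

In the planning problem of [1], the load in each period is a conventional load plus EV charging power. The charging powers satisfy linear availability, power and energy constraints. Impose the network constraints in every period, and relax each period by its own matrix.

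*Proposition 3:* Suppose that condition M holds with $\mathcal D$ containing every load vector that can occur in any period. Let the cost be any function of the charging powers plus a non-decreasing function of the active root injections. Then the relaxation has the same feasible charging plans and the same optimal value as the ac problem.

*Proof:* Apply Proposition 1 to each period of a relaxed plan. The charging powers are unchanged, so the constraints linking the periods still hold. No root injection increases. ∎

For convex costs, one convex program therefore gives a globally optimal plan, however many voltage limits bind. Its ac voltages are recovered by the sweep of Section II-C.

## V. CASE STUDIES

The figures in this section are direct evaluations of M1; no simulations are reported. Table I lists the admissible impedance ratios.

TABLE I. LARGEST $\Gamma$ PERMITTED BY M1, ROUNDED DOWN

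| Permitted drop | $\theta=10^\circ$ | $20^\circ$ | $30^\circ$ | $45^\circ$ |
|---|---|---|---|---|
| 3% | $1.2\times10^6$ | 5100 | 380 | 35 |
| 5% | 17 000 | 260 | 36 | 5.8 |
| 10% | 200 | 12 | 3.1 | none |

For a ring of $n$ equal segments, $Z_{mk}$ is proportional to $\min(m,k)\,(n-\max(m,k))$, so $\Gamma=n-1$. For a homogeneous cell fed through a single line, every $Z_{mk}$ is at least the impedance magnitude of that line. Then $\Gamma$ is the ratio of the strongest to the weakest short-circuit level among its non-head buses, whatever the number of loops.

Consider cables with X/R $=0.3$ and power factors between 0.9 lagging and unity, so that $\tan\theta=0.3$. With a 5% limit, M1 permits $\Gamma\le690$. This covers rings of up to 690 equal segments, and every mesh fed through one such cable whose short-circuit levels vary by at most that factor. An upstream transformer, modeled as a series impedance, forms its own cell and may have any X/R ratio and rating.

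## VI. CONCLUSION

Convexity of the sub-injection region extends from radial networks to load-only meshes of arbitrary size and topology, with binding undervoltage limits. The X/R ratio must be uniform in each meshed part, or nearly uniform in a terminal one. The angles must lie in a common 60° sector, and the voltage band and angle spread must be small relative to $(4+\ln\Gamma)^{-2}$. Under these conditions the SDP relaxation is exact, and the dependence on $\Gamma$ has the best possible order.

The constant is explicit for uniform ratios, while M2 establishes only the scaling. Thermal limits on lines inside a loop, reverse power flow and unbalanced phases are not covered.

## REFERENCES

[1] S. Huang, Q. Wu, J. Wang, and H. Zhao, "A sufficient condition on convex relaxation of AC optimal power flow in distribution networks," *IEEE Trans. Power Syst.*, vol. 32, no. 2, 2017.

[2] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Syst.*, vol. 21, no. 3, 2006.

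[3] X. Bai, H. Wei, K. Fujisawa, and Y. Wang, "Semidefinite programming for optimal power flow problems," *Int. J. Electr. Power Energy Syst.*, vol. 30, 2008.

[4] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015.

[5] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of the optimal power flow in radial distribution networks including transverse components," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018.

[6] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[7] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in tree networks," arXiv:1208.4076, 2012.

[8] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 27, no. 1, 2012.

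[9] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification—Parts I and II," *IEEE Trans. Power Syst.*, vol. 28, no. 3, 2013.

[10] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Trans. Power Syst.*, vol. 30, no. 1, 2015.

[11] S. H. Low, "Convex relaxation of optimal power flow—Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 2, 2014.

[12] G. Larroux, M. Jacobs, and M. Paolone, "On the tightness of the second-order cone relaxation of the optimal power flow with angles recovery in meshed networks," arXiv:2602.16866, 2026.

[13] B. C. Lesieutre and I. A. Hiskens, "Convexity of the set of feasible injections and revenue adequacy in FTR markets," *IEEE Trans. Power Syst.*, vol. 20, no. 4, 2005.

[14] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms," *IEEE Control Syst. Lett.*, vol. 1, no. 2, 2017.

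[15] A. Dymarsky and K. Turitsyn, "Convexity of solvability set of power distribution networks," *IEEE Control Syst. Lett.*, vol. 3, no. 1, 2019.

[16] B. Devyver, M. Fraas, and Y. Pinchover, "Optimal Hardy weight for second-order elliptic operator: An answer to a problem of Agmon," *J. Funct. Anal.*, vol. 266, 2014.

[17] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

[18] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018.
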